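# A feasibility measure for bilevel programming problems with nonconvex and degenerate lower level

Claude

*Autonomous unpublished manuscript*

**Abstract** Andreani, Castro, Chela, Friedlander and Santos asked whether their inexact-restoration method for bilevel programming needs lower-level strict complementarity, and whether another feasibility measure could remove that hypothesis. We show that without it their algorithm can converge to a non-stationary point. We then study a measure that is evaluated by solving $2m+1$ linearly tilted copies of the penalized lower-level problem, where $m$ is the number of lower-level variables. We assume smooth data, a uniform error bound for the lower-level constraints, an approximate global solver, and uniqueness of the lower-level solution at the initial point only. The resulting algorithm returns $(x,y)$ with $y$ within $\varepsilon$ of every lower-level solution at $x$, and with $(x,y)$ close to an $\varepsilon$-stationary point of a merit function. The number of solves is polynomial in $m$, $1/\varepsilon$ and the inverse of a uniqueness margin at the initial point. As $\varepsilon\to0$, limit points are feasible. For $C^3$ data and linearly independent active constraints at the limit, they satisfy a Fritz John condition. When its objective multiplier is positive, this condition gives B-stationarity under strict complementarity without second-order sufficiency, and C-stationarity under strong second-order sufficiency without strict complementarity.

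**Keywords** Bilevel programming · Inexact restoration · Error bound · Complexity

## 1 Introduction

We consider the problem

$$\min_{x,y}\ F(x,y)\quad\text{s.t.}\quad x\in X,\quad y\in S(x), \tag{1}$$

where

$$S(x)=\arg\min\{f(x,z)\mid z\in Y(x)\},\qquad Y(x)=\{z\in Y\mid h(x,z)=0\}.$$

The sets $X\subset\mathbb R^n$ and $Y\subset\mathbb R^m$ are compact boxes with nonempty interior, $\Omega=X\times Y$, and $h$ has $p\ge0$ components. The Euclidean norm is $|\cdot|$, and $N_X$, $N_Y$, $N_\Omega$ denote normal cones.

Andreani et al. [2] treat (1) by inexact restoration, which lets the user choose the lower-level solver. Their convergence theorem rests on an error bound, called A6. They derive it from three hypotheses on the lower-level solution at *every* $x$: linear independence (A7), second-order sufficiency (A8) and strict complementarity (A9). On the basis of experiments they suggest that A9 may be unnecessary, and they ask for error bounds based on other feasibility measures. Jiang et al. [10] have since shown that these hypotheses prevent the active set from changing along a solution branch, and that small perturbations cannot always enforce them.

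The finite-time results that we know of are of two kinds.

- Some assume regularity of the lower level throughout the relevant region. Examples are strong convexity [12], a Polyak–Łojasiewicz or proximal error bound condition [6, 13], and a parametric Morse condition [5].
- Others allow a merely convex or weakly convex lower level, but measure feasibility by an optimality gap or a relaxation of it [1, 15]. This gives no uniform control of the distance from $y$ to $S(x)$; see Example 5.1.

Hardness results for problems without regularity are given in [4, 6]. Asymptotic convergence for nonconvex lower levels with constraints independent of $x$ is studied, under a constraint qualification, in [23].

This paper has three results.

1. **A9 cannot be dropped from the theorem of [2].** The algorithm can converge to a non-stationary point even when the reduced objective is linear (Theorem 2.1). Moreover, no differentiable residual has a Lipschitz restoration bound at a kink of the lower-level solution (Proposition 2.2).
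2. **Uniqueness at one point is enough to control the distance to the solution set.** Under the assumptions B1–B3 of Sect. 3.1, and with an approximate global solver, every iterate of Algorithm 3.1 has $y$ within $\varepsilon$ of all of $S(x)$. An approximate stationary point of the merit function is reached after a number of solves that is polynomial in $m$, $1/\varepsilon$, the constants of B1–B2 and the inverse margin in B3 (Theorems 3.2 and 4.1). At other values of $x$ the lower level may be nonconvex or degenerate, and its solutions may be multiple or may jump.
3. **Limit points satisfy optimality conditions for (1) itself.** For $C^3$ data, linear independence at the lower-level solutions of the limit yields a Fritz John condition. With a positive objective multiplier, A9 turns it into B-stationarity, and the strong form of A8 turns it into C-stationarity (Theorem 4.3).

We are not aware of an earlier finite-time stationarity result that controls the distance to $S(x)$ with uniqueness assumed only at the initial point.

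Several ingredients are borrowed. The measure is a dead-zone version of the margin-rescaled loss of structured prediction [22], and losses of that family were used as bilevel surrogates in [9]. Guarding against near-optimal responses is the subject of [3]. Without tilts our merit function is the value-function penalty used in [13, 15]. The iteration uses Kiwiel's aggregate cuts [11], with a null-step count as in [8] and the near-stationarity notion of [7]. Multipliers for competing minimizers go back to Mirrlees [18]; see also [24], and [16] for lower-level second-order conditions used as constraints.

Section 2 contains the negative results. Section 3 describes the algorithm and bounds its work. Section 4 treats feasibility, optimality and sufficient conditions for the assumptions. Section 5 gives examples, and Sect. 6 discusses limitations.

## 2 Inexact-restoration methods without strict complementarity

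We recall Algorithm 3.1 of [2] with all upper-level multiplier estimates equal to zero, a choice that it allows. In this section $s$ collects $x$, $y$ and the lower-level multipliers. The vector $C(s)$ is the residual of the lower-level KKT equations, with complementarity written as products.

Iteration $k$ computes a restored point $z^k$ from $s^k$, keeping $x$ fixed. The penalty parameter $\theta$ is initialized at

$$\theta_k^{large}=\min\{1,\theta_k^{min}+\omega^k\},\qquad \theta_k^{min}=\min\{\theta_{-1},\dots,\theta_{k-1}\},$$

where $\{\omega^k\}$ is positive and summable. For decreasing radii $\delta$, a trial point $v$ is chosen that satisfies the bounds, $C'(z^k)(v-z^k)=0$ and $\|v-z^k\|_\infty\le\delta$. Define

$$\begin{aligned}
Pred&=\theta[F(s^k)-F(v)]+(1-\theta)[|C(s^k)|-|C(z^k)|],\\
Ared&=\theta[F(s^k)-F(v)]+(1-\theta)[|C(s^k)|-|C(v)|].
\end{aligned}$$

If necessary, $\theta$ is lowered to the largest value for which $Pred\ge\frac12[|C(s^k)|-|C(z^k)|]$. When $Ared\ge0.1\,Pred$, the iteration ends with $s^{k+1}=v$ and $\theta_k=\theta$.

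The aim is a point satisfying the approximate gradient projection (AGP) condition [17]: along some sequence converging to the point, the projected gradient on the linearized constraints tends to zero.

We make natural choices. Restoration is exact, the radii are $1,\frac12,\frac14,\dots$ at every iteration, and $v$ minimizes $F$ over the set of admissible trial points. Let $0<\theta_{-1}\le\frac14$ and $\omega^k\le\frac14$. Put $W=\sum_k\omega^k$, $T=6+26W$ and $c=1/40$, and consider

$$\min\ 2x_1-y-cx_2\quad\text{s.t.}\quad x\in[0,1]\times[0,T],\quad y=\arg\min_{z\ge0}\tfrac12(z-x_1)^2. \tag{2}$$

Here $C=(y-x_1-\gamma,\ y\gamma)$, and we take $(y,\gamma)\in[0,2]^2$ for compactness. Hypotheses A1–A5, A7 and A8 of [2] hold, and A9 fails only at $x_1=0$. The reduced objective is $x_1-cx_2$, so the solution is $x=(0,T)$.

**Theorem 2.1** *From every feasible initial point with $x^0\in[0,1]^2$, this instance of the algorithm converges to a feasible point of (2) with $x_2\le T-2$. That point does not satisfy the AGP condition.*

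*Proof* The estimates below show inductively that $x_2\le T-2$, so the bound $T$ never restricts a trial point. Put $q(\theta)=\theta/(1-\theta)$ and $q_k=q(\theta_k^{large})$. Since $\theta_k^{large}\le\frac12$, we have

$$q_k\le1,\qquad q_k\le q(\theta_k^{min})+4\omega^k.$$

If $x_1^0>0$, the first trial point is the feasible point $(0,x_2^0+1,0,0)$, and it is accepted.

Suppose now that $s^k=(0,\xi,b,b)$ with $b=b_k\ge0$. Then $z^k=(0,\xi,0,0)$, and the linearized constraints reduce to $y=x_1+\gamma$. Hence

$$v=(0,\xi+\delta,\delta,\delta),\qquad |C(v)|=\delta^2,\qquad Pred=\theta[(1+c)\delta-b]+(1-\theta)b^2 .$$

The trial point is accepted exactly when $(1-\theta)\delta^2\le0.9\,Pred$. The form of the iterates is therefore preserved, and $b_{k+1}$ is the accepted radius.

We claim that, whenever $b_k>0$,

$$q(\theta_k^{min})\le2.25\,b_k\qquad\text{and}\qquad b_{k+1}\le\max\{b_k/2,\ 13\omega^k\}. \tag{3}$$

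If $b_k=0$, acceptance means $\delta\le0.9(1+c)q_k$. This threshold is less than one, so the accepted radius exceeds half of it. This gives the first inequality of (3) at $k+1$.

Let $b=b_k>0$ satisfy the first inequality. There are two cases.

*A radius $\delta=jb$ with $j\in\{1,2,4,\dots\}$ is accepted.* For such radii $\theta$ is not lowered, and acceptance gives

$$\frac{q_k}{b}\ge\frac{j^2/0.9-1}{(1+c)j-1}\ge\max\{j,\ 3.25\}.$$

Thus $q_k\le2.25b+4\omega^k\le\frac9{13}q_k+4\omega^k$, so $\delta\le q_k\le13\omega^k$. The first inequality persists because $b_{k+1}\ge b_k$.

*The radius $\delta=b/2$ is reached.* The requirement $Pred\ge b^2/2$ forces $q(\theta)\le b/(1-c)\le2.25\,\delta$. The trial point is accepted, since $\delta^2\le0.45\,b^2$.

This proves (3). It follows that $\sum_kb_k\le2+26W$, so the iterates converge to a feasible point with $x_2\le4+26W=T-2$. The variable $x_2$ does not occur in $C$, and $\partial F/\partial x_2=-c$. The $x_2$-component of the projected gradient is therefore bounded away from zero near the limit. □

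In this run the quotient $\|z^k-s^k\|_\infty/|C(s^k)|$ equals $1/b_k$ and diverges. At a kink, the same defect is shared by every differentiable residual, with any number of auxiliary variables. A related obstruction for smooth parametrizations appears in [14].

**Proposition 2.2** *Let $u=(y,u')$ range over a convex set $U$, and let $\bar x$ be interior to $X$. Let $C(x,u)$ be differentiable at a zero $(\bar x,\bar u)$. Suppose that, near this point in $X\times U$, every zero of $C$ has $y=y(x)$. Suppose also that every nearby $(x,u)$ admits $u^+\in U$ with $C(x,u^+)=0$ and $|u^+-u|\le\beta|C(x,u)|$. Then*

$$y(\bar x+d)+y(\bar x-d)-2y(\bar x)=o(|d|).$$

*Proof* Restoring $(\bar x\pm d,\bar u)$ gives zeros $(\bar x\pm d,u_\pm)$ with $u_\pm-\bar u=O(|d|)$. By differentiability, $C(\bar x,\frac12(u_++u_-))=o(|d|)$. Restore this last point and compare $y$-components. □

The conclusion already fails for $y(x)=\max\{x,0\}$. We therefore turn to a measure that is a maximum of smooth functions.

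## 3 Description of the algorithm

Let $\varepsilon\in(0,1]$ and $t\in(0,\varepsilon^2]$ be given. The parameters $R,\rho,\Lambda,\eta$ are fixed in (5) below. Define

$$f_\rho=f+\frac\rho2|h|^2,\qquad \mathcal A=\{0,\pm te_1,\dots,\pm te_m\}.$$

For $\omega=(z,a)\in Y\times\mathcal A$, put

$$\Gamma_\omega(x,y)=f_\rho(x,y)-f_\rho(x,z)+a^T(z-y)-\frac\varepsilon2|a|,\qquad \Psi_\omega=F+R\,\Gamma_\omega .$$

The feasibility measure and the merit function are

$$\Gamma=\max_\omega\Gamma_\omega,\qquad\Psi=F+R\,\Gamma=\max_\omega\Psi_\omega. \tag{4}$$

The choice $\omega=(y,0)$ shows that $\Gamma\ge0$. The terms with $a=0$ measure the optimality gap of $y$. The other terms are positive when a point far from $y$ is almost as good as $y$.

From now on $s=(x,y)$. A *lower-level phase at $s$* consists of the following operations. For each $a\in\mathcal A$, find $z_a\in Y$ that minimizes $f_\rho(x,z)-a^Tz$ over $Y$ within $\eta/(8R)$ in value. Return the pair $\omega=(z_a,a)$ with the largest $\Psi_\omega(s)$. This pair satisfies

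$$\Psi(s)-\eta/8\le\Psi_\omega(s)\le\Psi(s).$$

Any solver with this guarantee may be used. If $f$ is convex and $h$ is affine in the lower-level variable, the $2m+1$ subproblems are convex.

**Algorithm 3.1**

*Step 1. Initialization.* Set $s=s^0=(x^0,y^0)$. Perform a lower-level phase at $s$, obtaining $\omega$.

*Step 2. New model.* Set $\psi=\Psi_\omega(s)$, and let $l$ be the linearization of $\Psi_\omega$ at $s$.

*Step 3. Minimization phase.* Let $v$ be the projection of $s-\nabla l/(2\Lambda)$ onto $\Omega$. Compute the predicted reduction

$$D=\psi-l(v)-\Lambda|v-s|^2 .$$

If $D\le\eta$, stop and return $s$.

*Step 4. Lower-level phase.* Perform a lower-level phase at $v$, obtaining a new $\omega$.

*Step 5. Acceptance test.* If $\Psi_\omega(v)\le\psi-D/2$, set $s\leftarrow v$ and go to Step 2. Otherwise let $l_\omega$ be the linearization of $\Psi_\omega$ at $s$, set

$$\alpha=D/(4\Lambda),\qquad l\leftarrow(1-\alpha)l+\alpha l_\omega,$$

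and go to Step 3.

We call the successive values of $s$ the iterates. As in [2], the lower level is solved inexactly as an optimization problem, and the solution map is never differentiated. The method is not inexact restoration in the strict sense, because the computed solutions build the model instead of replacing $y$.

### 3.1 Well-definiteness and complexity

We use three assumptions.

**B1.** The functions $F,f,h$ are continuously differentiable near $\Omega$. On $\Omega$, a constant $M\ge1$ bounds $|\nabla F|$, $|\nabla f|$, $|h|$, $\|h'\|$ and the Lipschitz constants of $\nabla F$, $\nabla f$, $h'$. Also, $\Delta\ge\max_\Omega F-\min_\Omega F$.

**B2.** For all $(x,z)\in\Omega$, the set $Y(x)$ is nonempty and $\operatorname{dist}(z,Y(x))\le\kappa|h(x,z)|$. We take $\kappa\ge1$ if $p>0$, and $\kappa=0$ if $p=0$.

**B3.** The initial point satisfies $y^0\in S(x^0)$ and

$$f(x^0,z)-f(x^0,y^0)\ge t\left(\|z-y^0\|_\infty-\varepsilon/2\right)\quad\text{for all }z\in Y(x^0).$$

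Assumption B2 concerns only the lower-level constraints. Assumption B3 holds for all small $t$ if $S(x^0)=\{y^0\}$; see Sect. 4.3. We set

$$R=\frac{2(\Delta+2)}{t\varepsilon},\qquad\rho=2M^2\kappa^2R,\qquad\Lambda=4R(M+2\rho M^2),\qquad\eta=\frac{\varepsilon^2}{64\Lambda}. \tag{5}$$

On $\Omega$, the number $M+2\rho M^2$ bounds both the norm and the Lipschitz constant of $\nabla f_\rho$. Hence $\Lambda$ does the same for every $\nabla\Psi_\omega$.

A point $\hat s\in\Omega$ is called *$\varepsilon$-stationary* if there are finitely many $\omega_k$ with $\Psi_{\omega_k}(\hat s)=\Psi(\hat s)$, and weights $\alpha_k\ge0$ summing to one, such that

$$\operatorname{dist}\Big(-\sum_k\alpha_k\nabla\Psi_{\omega_k}(\hat s),\ N_\Omega(\hat s)\Big)\le\varepsilon. \tag{6}$$

**Theorem 3.2** *Under B1–B3, Algorithm 3.1 stops after at most*

$$3\cdot10^5\,(\Delta+1)\,\Lambda^3\varepsilon^{-4}$$

*lower-level phases. Every iterate satisfies $\Psi(s)\le F(s^0)+1$. The returned point is within $\varepsilon/(4\Lambda)$ of an $\varepsilon$-stationary point $\hat s$ with $\Psi(\hat s)\le F(s^0)+1$.*

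We first compare the penalized and the original lower level.

**Lemma 3.3** *Assume B1 and B2. Let $(x,z)\in\Omega$ and $|a|\le1$, and let $z'$ be a point of $Y(x)$ nearest to $z$. Then*

$$f_\rho(x,z)-a^Tz\ge f(x,z')-a^Tz'-1/R. \tag{7}$$

*If $z$ minimizes the left side over $Y$, then $\rho|h(x,z)|\le4M\kappa$. If B3 holds, then $\Gamma(s^0)\le1/R$.*

*Proof* By B1 and B2,

$$f_\rho(x,z)-a^Tz\ge f(x,z')-a^Tz'+\frac\rho2|h(x,z)|^2-2M\kappa|h(x,z)|.$$

The last two terms add up to at least $-1/R$, which proves (7). For a minimizer $z$ their sum is at most zero, which proves the second assertion.

Finally, (7) at $x^0$ gives, for every $\omega=(z,a)$,

$$\Gamma_\omega(s^0)\le f(x^0,y^0)-f(x^0,z')+a^T(z'-y^0)-\frac\varepsilon2|a|+\frac1R .$$

By B3 the right side is at most $1/R$. □

*Proof of Theorem 3.2* By Lemma 3.3, $\Psi(s^0)\le F(s^0)+1$. At an accepted step,

$$\Psi(v)\le\Psi_\omega(v)+\eta/8\le\psi-3\eta/8\le\Psi(s)-3\eta/8 .$$

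Since $\Psi\ge\min_\Omega F$, there are at most $3(\Delta+1)/\eta$ accepted steps.

Now fix an iterate $s$. Just after Step 2 we have $D\le|\nabla l|^2/(4\Lambda)\le\Lambda/4$. We show below that $D$ decreases at each rejection. By induction, $\alpha\in(0,1)$ and $l$ remains a convex combination of linearizations at $s$.

At a rejected step,

$$l_\omega(v)\ge\Psi_\omega(v)-\frac\Lambda2|v-s|^2>\psi-\frac D2-\frac\Lambda2|v-s|^2\ge l(v)+\frac D2 .$$

The point $v$ minimizes $l(u)+\Lambda|u-s|^2$ over $\Omega$, with value $\psi-D$. Strong convexity and $|\nabla l_\omega-\nabla l|\le2\Lambda$ show that the updated model $l_+$ satisfies, for all $u\in\Omega$,

$$\begin{aligned}
l_+(u)+\Lambda|u-s|^2&\ge\psi-D+\Lambda|u-v|^2+\alpha D/2-2\alpha\Lambda|u-v|\\
&\ge\psi-D+\alpha D/2-\alpha^2\Lambda .
\end{aligned}$$

Thus the next predicted reduction satisfies $D_+\le D-D^2/(16\Lambda)$. As long as $D$ is positive, $1/D$ grows by at least $1/(16\Lambda)$ at each rejection. Step 4 is therefore executed at most $17\Lambda/\eta$ times per iterate. The total number of phases is at most $69(\Delta+1)\Lambda/\eta^2$, which is below the stated bound.

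At termination we have, for all $u\in\Omega$,

$$\Psi(u)\ge l(u)-\frac\Lambda2|u-s|^2\ge\Psi(s)-2\eta-\frac{3\Lambda}2|u-s|^2. \tag{8}$$

Let $\hat s$ minimize $\Psi(u)+2\Lambda|u-s|^2$ over $\Omega$. Then $\Psi(\hat s)+2\Lambda|\hat s-s|^2\le\Psi(s)$. Together with (8), this gives

$$|\hat s-s|\le2\sqrt{\eta/\Lambda}=\varepsilon/(4\Lambda).$$

The subdifferential of $\Psi$ is the convex hull of the active gradients [20, Theorem 10.31]. The optimality condition $-4\Lambda(\hat s-s)\in\partial\Psi(\hat s)+N_\Omega(\hat s)$ therefore yields (6). □

## 4 Convergence results

### 4.1 Feasibility

The next estimate takes the place of A6. It contains no condition number of the lower-level solution.

**Theorem 4.1** *Under B1 and B2, for every $(x,y)\in\Omega$ and every $z^*\in S(x)$,*

$$\|y-z^*\|_\infty\le\frac\varepsilon2+\frac{\Gamma(x,y)+1/R}{t}. \tag{9}$$

*If B3 also holds, then every iterate of Algorithm 3.1, and the point $\hat s$ of Theorem 3.2, satisfy $\|y-z^*\|_\infty\le\varepsilon$ for all $z^*\in S(x)$.*

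*Proof* Inequality (7) with $a=0$ gives $f_\rho(x,y)\ge f_\rho(x,z^*)-1/R$. Choose $a\in\mathcal A$ with $|a|=t$ and $a^T(z^*-y)=t\|z^*-y\|_\infty$. Then

$$\Gamma(x,y)\ge\Gamma_{(z^*,a)}(x,y)\ge-1/R+t\left(\|z^*-y\|_\infty-\varepsilon/2\right),$$

which is (9).

If $\Psi(x,y)\le F(s^0)+1$, then $R\,\Gamma(x,y)\le\Delta+1$. By (5), the last term of (9) is then at most $\varepsilon/2$. □

Thus an exact solve of the lower level at the returned $x$ moves $y$ by at most $\varepsilon$ in each coordinate, whichever solution the solver selects.

### 4.2 Optimality

Run the algorithm with tolerances $\varepsilon_j\to0$ and margins $t_j\le\varepsilon_j^2$ satisfying B3. Let $(\bar x,\bar y)$ be a limit point of the returned points.

By B2, if $x_j\to\bar x$, every point of $Y(\bar x)$ is a limit of points of $Y(x_j)$. Limits of asymptotically optimal points of $Y(x_j)$ therefore lie in $S(\bar x)$. In particular, Theorem 4.1 gives $\bar y\in S(\bar x)$.

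We add one assumption.

**B4.** The functions $f$ and $h$ are $C^3$ near $\Omega$. At every $z\in S(\bar x)$, the gradients in $z$ of the components of $h$ and of the active bounds are linearly independent.

Write $\zeta=(z,\mu)$ and $\mathcal L(x,\zeta)=f(x,z)+\mu^Th(x,z)$. When $p=0$, the $\mu$-components are omitted. In this subsection $\nabla$ is the gradient in $(x,z,\mu)$, so the $\mu$-component of $\nabla F$ is zero.

Let $Z$ be the set of pairs formed by a point of $S(\bar x)$ and its unique multiplier, and let $\bar\zeta=(\bar y,\bar\mu)\in Z$. At $(\bar x,\bar\zeta)$, let $B$ be the Jacobian of $\nabla\mathcal L$ with respect to $\zeta$, and let $K=\nabla^2_{\zeta\zeta}\mathcal L$.

Partition $\{1,\dots,m\}$ as follows:

- $I$ contains the indices for which $\bar y_i$ is strictly between its bounds;
- $J_+$ contains those for which $\partial_{z_i}\mathcal L(\bar x,\bar\zeta)\ne0$;
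- $J_0$ contains the rest.

Strict complementarity means $J_0=\emptyset$.

Let $\mathcal N$ be the set of unit vectors $u\in\mathbb R^{m+p}$ such that

$$u_i=0\ \ (i\in J_+),\qquad u_i(Ku)_i\le0\ \ (i\in J_0),\qquad (Ku)_i=0\ \ \text{for all other components}. \tag{10}$$

Fix $\delta>0$ so small that, for $|\zeta-\bar\zeta|\le2\delta$, the coordinates $z_i$ with $i\in I$ stay strictly between their bounds, and the derivatives $\partial_{z_i}\mathcal L(\bar x,\zeta)$ with $i\in J_+$ stay nonzero. Define $\mathcal G=\mathcal G_1\cup\mathcal G_2\cup\mathcal G_3$ by

$$\begin{aligned}
\mathcal G_1&=\left\{\big(\nabla_x\mathcal L(\bar x,\zeta)-\nabla_x\mathcal L(\bar x,\bar\zeta),0,0\big)\ \middle|\ \zeta\in Z,\ |\zeta-\bar\zeta|\ge\delta\right\},\\
\mathcal G_2&=\left\{\frac{\nabla\mathcal L(\bar x,\zeta)-\nabla\mathcal L(\bar x,\bar\zeta)-B(\zeta-\bar\zeta)}{|\zeta-\bar\zeta|^2}\ \middle|\ \zeta\in Z,\ 0<|\zeta-\bar\zeta|\le\delta\right\},\\
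\mathcal G_3&=\left\{\tfrac12\nabla\big(u^T\nabla^2_{\zeta\zeta}\mathcal L\,u\big)(\bar x,\bar\zeta)\ \middle|\ u\in\mathcal N\right\}.
\end{aligned}$$

The first two sets account for competing global minimizers. The third accounts for degenerate curvature at $\bar y$.

We say that $\zeta=(z,\mu)$, with $z\in Y$, is a *KKT pair at $x$ with tilt $a$* if

$$\nabla_z\mathcal L(x,\zeta)+\gamma=a,\qquad\gamma\in N_Y(z),\qquad h(x,z)=\mu/\rho. \tag{11}$$

We allow $\rho=\infty$, which means $h(x,z)=0$.

**Lemma 4.2** *Assume B4. Consider sequences with $x\to\bar x$, with tilts tending to zero, and with $1/\rho\to0$ if $p>0$.*

1. *If $(z,\mu)$ are KKT pairs and $z\to z'\in S(\bar x)$, then $(z,\mu)$ converges to an element of $Z$.*
2. *Let $\zeta\ne\zeta'$ be KKT pairs for the same $x$ and $\rho$, with tilts $a$ and $a'$. Suppose that both tend to $\bar\zeta$ and that $|a-a'|=o(|\zeta-\zeta'|)$. Then every limit of $(\zeta-\zeta')/|\zeta-\zeta'|$ belongs to $\mathcal N$.*

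*Consequently, $Z$ and $\mathcal G$ are compact.*

*Proof* For item 1, restrict the first equation of (11) to the coordinates that are free at $z'$. There $\gamma$ eventually vanishes, and the coefficient matrix of $\mu$ has full column rank by B4. Hence $\mu$ converges, and we may pass to the limit in (11).

For item 2, subtract the two systems and divide by $|\zeta-\zeta'|$. A limit direction $u$ satisfies

$$Ku=-\lim\frac{(\gamma-\gamma',\,0)}{|\zeta-\zeta'|}.$$

Eventually $\gamma_i=\gamma_i'=0$ on $I$, and $z_i=z_i'=\bar y_i$ on $J_+$. Monotonicity of normal cones gives $(z_i-z_i')(\gamma_i-\gamma_i')\ge0$ for every $i$. These facts imply (10).

Item 1, with $x=\bar x$, zero tilts and $\rho=\infty$, shows that $Z$ is compact. By item 2 and Taylor's formula, the quotients defining $\mathcal G_2$ are bounded and accumulate only in $\mathcal G_3$ as $\zeta\to\bar\zeta$. Thus $\mathcal G$ is compact. □

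**Theorem 4.3** *Assume B1–B4, and let $\delta$ be sufficiently small. There are $\lambda_0,\lambda_1\ge0$, $w\in\mathbb R^{m+p}$, $b\in\mathbb R^m$, $\xi\in N_X(\bar x)$ and $g\in\operatorname{conv}\mathcal G$ such that*

$$\lambda_0\nabla F(\bar x,\bar y)+Bw-\lambda_1g+(\xi,b,0)=0, \tag{12}$$

$$\lambda_0+|w|+\lambda_1=1,\qquad w_i=0\ \ (i\in J_+),\qquad b_i=0\ \ (i\in I).$$

*If $\mathcal G$ is empty, then $\lambda_1=0$ and the term in $g$ is absent. Moreover:*

*(a) If $J_0=\emptyset$ and $\lambda_0>0$, then $(\bar x,\bar y)$ is B-stationary for (1). That is, $F$ has nonnegative derivative along every direction in the Bouligand tangent cone of the feasible set.*

*(b) Suppose that $\nabla^2_{zz}\mathcal L(\bar x,\bar\zeta)$ is positive definite on*

$$\{u\in\mathbb R^m\mid\nabla_zh(\bar x,\bar y)^Tu=0,\ \ u_i=0\ (i\in J_+)\}.$$

*Then $\mathcal G=\mathcal G_1$, and the multipliers can be chosen to satisfy the C-stationarity condition $w_ib_i\ge0$ for $i\in J_0$. For this choice $\lambda_0>0$, unless $\operatorname{conv}\mathcal G_1$ meets $N_X(\bar x)\times\{0\}$. In particular, $\lambda_0>0$ if $S(\bar x)=\{\bar y\}$.*

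*Proof* Pass to a subsequence on which the points $\hat s=(x,y)$ of Theorem 3.2 converge to $(\bar x,\bar y)$. We omit the index $j$.

*Step 1: the stationarity equation.* Take $\omega_k=(z_k,a_k)$ and $\alpha_k$ from (6), and put $\nu_k=R\alpha_k$. Write the normal vector in (6) as $(\xi,R\gamma)$. Define

$$\zeta=(y,\mu)=(y,\rho h(x,y)),\qquad\zeta_k=(z_k,\mu_k)=(z_k,\rho h(x,z_k)).$$

Since $\omega_k$ is active, $z_k$ minimizes $f_\rho(x,z)-a_k^Tz$ over $Y$. Hence $\zeta_k$ is a KKT pair with tilt $a_k$ and some normal vector $\gamma_k$. Comparing $\omega_k$ with $(z_k,0)$ also gives

$$a_k\ne0\ \Longrightarrow\ |z_k-y|\ge\varepsilon/2. \tag{13}$$

By Lemma 3.3, the distance from $z_k$ to $Y(x)$ tends to zero, and the nearest points are asymptotically optimal. Every accumulation point of the $z_k$ is therefore in $S(\bar x)$. By Lemma 4.2, $\max_k\operatorname{dist}(\zeta_k,Z)\to0$.

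Put $a=\nabla_z\mathcal L(x,\zeta)+\gamma$. The $y$-component of (6) gives $|a|\le t+(M+1)/R=O(t)$. Thus $\zeta$ is also a KKT pair with vanishing tilt, and $\zeta\to\bar\zeta$.

Condition (6) can now be written as

$$\nabla F(x,y)+\sum_k\nu_kE_k+(\xi,0,0)=O(\varepsilon), \tag{14}$$

where

$$\begin{aligned}
E_k&=\big(\nabla_x\mathcal L(x,\zeta)-\nabla_x\mathcal L(x,\zeta_k),\ a-a_k,\ 0\big)\\
&=\nabla\mathcal L(x,\zeta)-\nabla\mathcal L(x,\zeta_k)+\big(0,\ \gamma-\gamma_k,\ -(\mu-\mu_k)/\rho\big).
\end{aligned} \tag{15}$$

*Step 2: three ranges of distance.* Put $r_k=|\zeta_k-\zeta|$ and $r=t\varepsilon^{-1/4}$. From $t\le\varepsilon^2$ and (5),

$$t/r\to0,\qquad r/\varepsilon\to0,\qquad Rr^2\le2(\Delta+2)\varepsilon^{1/2}\to0. \tag{16}$$

Call $k$ *far* if $r_k>\delta$, *intermediate* if $r<r_k\le\delta$, and *close* if $r_k\le r$.

For far $k$, put $g_k=-E_k$. By the first line of (15), these vectors accumulate only in $\mathcal G_1$.

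For the other indices, define $g_k$ by

$$\nabla\mathcal L(x,\zeta)-\nabla\mathcal L(x,\zeta_k)=\tilde B(\zeta-\zeta_k)-r_k^2g_k,$$

with $g_k=0$ if $r_k=0$. Here $\tilde B$ is the Jacobian of $\nabla\mathcal L$ with respect to $\zeta$ at $(x,\zeta)$, so $\tilde B\to B$. All the $g_k$ are uniformly bounded. By (16), the close indices satisfy $\sum\nu_kr_k^2g_k\to0$.

For intermediate indices we have $|a-a_k|=O(t)=o(r_k)$. If such $\zeta_k$ converge to a point other than $\bar\zeta$, then $g_k$ converges to an element of $\mathcal G_2$. If they converge to $\bar\zeta$, Lemma 4.2 and Taylor's formula show that $g_k$ accumulates only in $\mathcal G_3$.

*Step 3: passage to the limit.* Define

$$\tilde w=\sum_{\text{not far}}\nu_k(\zeta-\zeta_k),\qquad
\tilde b=\sum_{\text{not far}}\nu_k(\gamma-\gamma_k),\qquad
\tilde\lambda=\sum_{\text{far}}\nu_k+\sum_{\text{intermediate}}\nu_kr_k^2 .$$

By the choice of $\delta$, eventually $\tilde w_i=0$ on $J_+$ and $\tilde b_i=0$ on $I$. Equation (14) becomes

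$$\nabla F(x,y)+\tilde B\tilde w-\tilde\lambda\tilde g+(\xi,\ \tilde b,\ -\tilde w_\mu/\rho)=o(1),$$

where $\operatorname{dist}(\tilde g,\operatorname{conv}\mathcal G)\to0$. If $\mathcal G$ is empty, there are eventually no far or intermediate indices, and $\tilde\lambda=0$.

Divide by $1+|\tilde w|+\tilde\lambda$. The equation itself shows that the scaled $\xi$ and $\tilde b$ are bounded. A convergent subsequence gives (12) and the accompanying conditions.

*Step 4: proof of (a).* Let feasible points $(x',y')\to(\bar x,\bar y)$ satisfy $(x'-\bar x,y'-\bar y)/\tau\to(d_x,d_y)$ with $\tau\downarrow0$. By B4, their multipliers satisfy $\mu'-\bar\mu=O(\tau)$. After passing to a subsequence we obtain a direction $d=(d_x,d_y,d_\mu)$.

Since $J_0=\emptyset$, the vector $y'-\bar y$ is eventually supported on $I$. The equations $\nabla_{z_I}\mathcal L=0$ and $h=0$ hold along the sequence. Hence $B^Td$ vanishes in the $I$- and $\mu$-components, and

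$$d^TBw=0,\qquad d^T(\xi,b,0)=d_x^T\xi\le0 .$$

By (12), it remains to prove that $d^Tg\ge0$ for every $g\in\mathcal G$.

Let $\zeta=(z,\mu)\in Z$. By B4 and the implicit function theorem, there is $z'\in Y(x')$ with $z'-z=O(\tau)$ that differs from $z$ only in the free coordinates of $z$. Expanding the Lagrangian gives

$$\begin{aligned}
f(x',z')&=f(\bar x,\bar y)+\tau\,\nabla_x\mathcal L(\bar x,\zeta)^Td_x+o(\tau),\\
f(x',y')&=f(\bar x,\bar y)+\tau\,\nabla_x\mathcal L(\bar x,\bar\zeta)^Td_x+o(\tau).
\end{aligned}$$

Since $y'$ is a global minimizer,

$$\big(\nabla_x\mathcal L(\bar x,\zeta)-\nabla_x\mathcal L(\bar x,\bar\zeta)\big)^Td_x\ge0. \tag{17}$$

This settles $\mathcal G_1$.

If $|\zeta-\bar\zeta|\le\delta$, then $\zeta-\bar\zeta$ is supported on the $I$- and $\mu$-components. In those components $\nabla\mathcal L$ vanishes at both pairs. The product of $d$ with the numerator in $\mathcal G_2$ is therefore the left side of (17). This settles $\mathcal G_2$.

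Finally, let $u=(u_z,u_\mu)\in\mathcal N$, and let $K'$ be $\nabla^2_{\zeta\zeta}\mathcal L$ at $(x',y',\mu')$. By B4 there is $u_z'=u_z+O(\tau)$, supported on $I$, with $\nabla_zh(x',y')^Tu_z'=0$. Put $u'=(u_z',u_\mu)$. The second-order necessary condition at $y'$ gives $u'^TK'u'\ge0$.

The $I$-components of $K'u$ are $O(\tau)$, so $u'^TK'u'=u^TK'u+O(\tau^2)$. Also, $u^TKu=0$ by (10). Dividing by $\tau$ and passing to the limit settles $\mathcal G_3$.

*Step 5: proof of (b).* If $u=(u_z,u_\mu)$ satisfies (10), then $u_z$ lies in the subspace in (b), and

$$u_z^T\nabla^2_{zz}\mathcal L\,u_z=u^TKu\le0 .$$

Hence $u_z=0$, and then $u_\mu=0$ by B4. Thus $\mathcal N=\emptyset$.

By Lemma 4.2, $\bar\zeta$ is isolated in $Z$. For small $\delta$ we therefore have $\mathcal G=\mathcal G_1$, and eventually there are no intermediate indices.

By (13) and (16), close indices eventually have $a_k=0$. Two distinct close pairs along a subsequence would produce an element of $\mathcal N$. So all close pairs eventually coincide, and so do their normal vectors $\gamma_k$. Monotonicity of normal cones gives $\tilde w_i\tilde b_i\ge0$, and this inequality passes to the limit.

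Suppose that $\lambda_0=0$. The $\zeta$-components of (12) read $Kw=-(b,0)$. Thus $w$ satisfies (10), and $w=0$. It follows that $\lambda_1=1$ and $g=(\xi,0,0)$, which is the exception stated in (b). □

When $S(\bar x)=\{\bar y\}$, part (b) is the usual C-stationarity [21] of the KKT reformulation, at a point that is feasible for (1). Neither strict complementarity nor a linear independence condition on that reformulation is required. Under A9, the second-order hypothesis in (b) coincides with A8.

### 4.3 Sufficient conditions for the assumptions

Assumption B2 is trivial when $p=0$. If all the sets $Y(x)$ are nonempty, it also holds in each of the following cases:

- $h(x,z)=Az-b(x)$ with a constant matrix $A$, by Hoffman's bound;
- the lower-level constraints satisfy the Mangasarian–Fromovitz condition at every feasible $(x,z)$.

In the second case, Robinson's stability theorem [19] gives the bound near each feasible pair. Finitely many such neighborhoods cover the feasible pairs, and $|h|$ is bounded away from zero on the rest of $\Omega$.

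**Proposition 4.4** *Assume B1 and B2, and let $S(x^0)=\{y^0\}$. For each $\varepsilon$, assumption B3 holds for all sufficiently small $t$. If, for some $\sigma>0$ and $q\ge1$,*

$$f(x^0,z)-f(x^0,y^0)\ge\sigma\|z-y^0\|_\infty^q\quad\text{on }Y(x^0), \tag{18}$$

*then B3 holds with $t=\min\{\varepsilon^2,\sigma(\varepsilon/2)^{q-1}\}$. For $q=2$, Algorithm 3.1 then solves $O(m\varepsilon^{-13})$ subproblems if $p=0$, and $O(m\varepsilon^{-22})$ if $p>0$. The implied constants are polynomial in $M$, $\Delta$, $\kappa$ and $1/\sigma$.*

*Proof* Only points with $\|z-y^0\|_\infty\ge\varepsilon/2$ matter in B3. They form a compact set on which the optimality gap is positive, and this proves the first assertion. On the same set, (18) bounds the gap below by $\sigma(\varepsilon/2)^{q-1}\|z-y^0\|_\infty$, which proves the second.

For $q=2$, (5) gives $R=O(\varepsilon^{-3})$. Also, $\Lambda=O(R)$ if $p=0$, and $\Lambda=O(R^2)$ otherwise. Each phase solves $2m+1$ subproblems, so Theorem 3.2 gives the counts. □

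Condition (18) holds with $q=2$ if the unique solution $y^0$ satisfies the standard second-order sufficient condition. For analytic data it holds with some $q$, by the Łojasiewicz inequality.

## 5 Examples

**Example 5.1 (A small gap does not imply a small distance.)** On $\Omega=[0,1]^2$, let

$$F=x-y,\qquad f=(x+\tau)y^2,\qquad0<\tau\le1 .$$

Then $S(x)=\{0\}$ for all $x$, and the solution of (1) is the origin.

For every $R\le1/(2\tau)$, the only stationary point of the value-function penalty $F+Rf$ is $(0,1)$. Its lower-level gap is $\tau$, but its distance to the feasible set is one. No penalty parameter chosen independently of $\tau$ can control that distance.

In contrast, (18) holds at $x^0=1$ with $\sigma=1$ and $q=2$. Algorithm 3.1 keeps $y\le\varepsilon$, and its work is bounded independently of $\tau$.

**Example 5.2 (Failure of A9.)** Consider problem (2) with $Y=[0,2]$. Theorem 4.3(b) applies at every feasible point, with $\lambda_0>0$ and $\mathcal G=\emptyset$.

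The $x_2$-component of (12) forces $x_2=T$. If $x_1>0$, the other two components give $w=\lambda_0$ and $\xi_1=-\lambda_0<0$, which is impossible. Hence, as $\varepsilon\to0$, the returned points converge to the solution that the run in Theorem 2.1 misses.

**Example 5.3 (Failure of A8.)** Let $X=[-1,1]^2$, $Y=[-2,2]$ and

$$f=\tfrac14y^4+\tfrac12x_1y^2+x_2y .$$

The lower-level solution jumps across the segment $x_2=0$, $x_1<0$. At the origin the solution is $y=0$, and the second derivative vanishes there.

At that point $B=(0,1,0)^T$ and $\mathcal G=\{(\frac12,0,0)\}$. These vectors are linearly independent, so (12) forces $\lambda_0>0$. By Theorem 4.3(a), for any smooth $F$, the origin can be a limit point only if it is B-stationary.

## 6 Conclusions and future research

Strict complementarity cannot be removed from the convergence theorem of [2] if the algorithm is left unchanged. With the measure (4), an error bound for the lower-level constraints and uniqueness at the initial point suffice to control the distance to the solution set along the whole run. The optimality conditions at a limit point require regularity only at that limit.

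The results have the following limits.

- For a nonconvex lower level, the bound counts approximate global solves, each of which may be expensive.
- The exponents in Proposition 4.4 are large. We do not claim that they are optimal, and we report no numerical experiments.
- The iterates stay where $S(x)$ has small diameter, so optimistic solutions far from all such points are out of reach.
- Where strict complementarity fails, Theorem 4.3(b) gives C-stationarity, which may leave descent directions. If its second-order hypothesis fails as well, we prove only (12).

It would be useful to lower the exponents, and to find out whether the $2m$ tilts can be replaced by a number of solves independent of $m$.
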